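# How Large Can a Wise Crowd Be? Myopic Efficiency with Many States and Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short-lived agents take turns choosing an action that succeeds or fails with a probability determined by an unknown state. All choices and outcomes are public. For two states and two actions, it is known when their myopic choices are socially optimal at every belief. This paper answers the question for any finite numbers of states and actions and for each number of agents. The assumptions are that every state has a unique best action and that every action is the unique myopic choice at some belief. With three or more actions, only symmetric information structures are efficient for crowds of every size. An explicit asymmetric family is efficient up to a finite crowd size, which I compute and which can be arbitrarily large. Thus, while efficiency for three agents settles the matter with two actions, no finite number of agents does so with three.

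**Keywords:** Observational learning; myopic policies; Bayesian bandits; recommendation platforms.

## 1 Introduction

Someone who tries a technology produces information for everyone who comes later, and has no reason to take this into account. Sometimes the omission costs nothing. Fershtman (2026) considers two states and two actions, and shows that self-interested choices are efficient at every belief, for three or more agents, in exactly two cases. Either the success probabilities are *symmetric*, or the actions are *competing*, meaning that their success probabilities sum to one in each state. He observes that his necessity theorem has no immediate analogue with more states. What happens with many states and many actions?

Take three technologies with the following success probabilities.

| | state 1 | state 2 | state 3 |
|---|---|---|---|
| action 1 | 0.7 | 0.4 | 0.4 |
| action 2 | 0.3 | 0.6 | 0.4 |
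| action 3 | 0.3 | 0.4 | 0.6 |

Any two states, together with their best actions, form a competing-actions structure, so one might expect efficiency. With up to five agents this is right: at every belief, each agent does what a planner would want. With six agents it is wrong. At the prior $(0.2,0.4,0.4)$ the first agent is indifferent among the three actions, but action 1 is strictly suboptimal for the planner. A slightly higher prior on state 1 then produces a strict conflict. If the entries $0.7,0.6,0.4,0.3$ are replaced by $0.52,0.51,0.49,0.48$, then 35 agents are efficient and 36 are not.

This paper characterizes efficiency for all finite numbers of states, actions and agents. Outcomes are binary, each state has a unique best action, and each action is the unique myopic choice at some belief. There are three findings.

First, efficiency for two agents already forces a rigid form. In each state all inferior actions must have the same success probability. Moreover, this probability and that of the best action must add up to a constant that does not depend on the state.

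Second, with two actions the known dichotomy holds for any number of states. Three or more agents are efficient exactly when the structure is symmetric or has competing actions.

Third, with three or more actions only symmetric structures are efficient for every number of agents. The other structures that are efficient for at least three agents resemble the example. Each is efficient up to a crowd size given by a closed formula, and every odd number from three upward occurs as that size.

With more than two states, policies are no longer described by a threshold belief, so the proofs need other tools. Necessity begins with an extremal argument showing that every action agents are willing to take must be best in some state. Sufficiency for the new family combines a recursion for the planner's advantage with a coupling of two orders of experimentation.

Section 2 sets out the model and Section 3 states the results. Section 4 interprets them for recommendation platforms, and Section 5 discusses the assumptions. The Appendix contains the proofs.

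### 1.1 Related literature

The question and the notion of efficiency are those of Fershtman (2026). His Theorems 1 and 2 and Proposition 2, with strictly preferred actions, are the two-state, two-action case of Corollary 1 below. He also notes that two competing actions are efficient with any number of states. The economic background is outcome-based learning (Wolitzky, 2018) and incentivized exploration (Kremer, Mansour and Perry, 2014; Che and Hörner, 2018).

The planner faces a Bayesian bandit with dependent arms, and the closest earlier results are in statistics. Feldman (1962) proved that the myopic rule is optimal in the symmetric two-armed problem. The recursion in Lemma 1 goes back to him and is also Fershtman's Lemma 2. Kelley (1974) gave necessary and sufficient conditions for myopic optimality with two Bernoulli arms and a two-point prior. Rodman (1978) extended Feldman's theorem to many arms. The sufficiency of symmetry in Theorem 1 is Rodman's result, recovered here along the way. To my knowledge, the necessity theorem for general success matrices, the asymmetric family and its exact horizon are new. Drawing each arm's outcomes in advance and comparing interleavings, as in Lemma 2, is a standard device; see Weber (1992).

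Other work varies the problem in different ways. Keener (1985) treats two states and two arms over an infinite horizon. Banks and Sundaram (1992) treat independent arms of two types, and Chen, Lin and Zhang (2022) allow nonlinear utility in Feldman's model. Slivkins, Xu and Zuo (2025) and Koh and Li (2026) ask when myopic behavior performs well in the long run. The requirement here is exact optimality for every agent.

## 2 A Model

There is a finite set of states $\Omega$ and a finite set $\mathcal A$ of $K\ge2$ actions. In state $\omega$, action $a$ succeeds with probability $q^a_\omega\in[0,1]$, independently across uses. The matrix $q$ is the *information structure*. Agents $1,\dots,N$ share a prior and move in order. Each sees all earlier actions and outcomes and maximizes her own probability of success. At belief $p$ she therefore takes a *myopic* action, one that maximizes
$$\mu_a(p)=\sum_\omega p_\omega q^a_\omega .$$
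The following assumptions are maintained until Section 5.

**Assumption 1.** In each state $\omega$, exactly one action has the highest success probability.

Call it the *preferred* action in $\omega$ and denote its success probability by $h_\omega$. Let $\Omega_a$ be the set of states in which $a$ is preferred.

**Assumption 2.** Each action is the only myopic action at some belief.

Assumption 2 allows actions that are preferred in no state, such as a safe option chosen under great uncertainty. With two states and two actions, the assumptions say that each action is strictly better in one state.

The planner maximizes the expected total number of successes. It is convenient to leave beliefs unnormalized, so that $p\in\mathbb R_+^\Omega$. With products taken coordinatewise, a success of $a$ moves $p$ to $q^ap$ and a failure moves it to $(1-q^a)p$. Put
$$T_af(p)=f(q^ap)+f\big((1-q^a)p\big).$$
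For $f$ homogeneous of degree one, this is the expectation of $f$ at the posterior. With $n$ agents left to move, the planner's values are given by
$$V_0=0,\qquad Q^a_n=\mu_a+T_aV_{n-1},\qquad V_n=\max_aQ_n^a .$$
The social loss from action $a$ is $G^a_n=V_n-Q^a_n\ge0$. All these functions are continuous.

Call $q$ **$N$-efficient** if $G^a_n(p)=0$ whenever $1\le n\le N$ and $a$ is myopic at $p$. This is Fershtman's requirement that the equilibrium and socially optimal policies agree for every agent and belief. Tie-breaking plays no role. By Assumption 2, a belief at which $a$ is myopic is a limit of full-support beliefs at which only $a$ is myopic, so it is equivalent to impose the condition at those beliefs alone.

## 3 Main results

**Definition 1 (Classes of information structures).** A structure is *constant-sum* if there is a number $\kappa$ such that, in every state $\omega$, every non-preferred action succeeds with probability $\ell_\omega=\kappa-h_\omega$. In that case $\ell_\omega<\kappa/2<h_\omega$, and I write $h=\min_\omega h_\omega$ and $\ell=\kappa-h$. A constant-sum structure

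1. is *symmetric* if $h_\omega=h$ for every $\omega$;
2. has *competing actions* if $\kappa=1$;
3. has a *leader* if a single action, the leader, is preferred in all states with $h_\omega>h$.

Denote these classes by $S$, $C$ and $L$, so that $S\subset L$. For $N\ge3$, let $C_N$ consist of the structures in $C\cap L$ that satisfy
$$h_\omega^{k+1}(1-h_\omega)^k\ \ge\ h^{k+1}(1-h)^k\quad\text{for all }\omega,\qquad\text{where } k=\lfloor N/2\rfloor-1, \tag{1}$$
with $0^0=1$. The characterization is in terms of the set $E_N$ defined by the following table.

| $E_N$ | $N=2$ | $N\ge3$ |
|---|---|---|
| $K=2$ | all constant-sum structures | $S\cup C$ |
| $K\ge3$ | $L$ | $S\cup C_N$ |

The introductory example lies in $C\cap L$, with action 1 as leader. It satisfies (1) for $k=1$, since $0.147\ge0.144$. It fails for $k=2$, since $0.03087<0.03456$.

### 3.1 Sufficiency

**Theorem 1 (Sufficiency).** *Under Assumptions 1 and 2, if $N\ge2$ and $q\in E_N$, then $q$ is $N$-efficient.*

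#### Advantage functions and scores

The advantage of $a$ over $b$ is $\phi^{ab}_n=Q_n^a-Q_n^b$.

**Lemma 1 (Recursive representation).** *For every information structure, all actions $a,b$ and all $n\ge1$,*
$$\phi^{ab}_{n+1}=T_aG_n^b-T_bG_n^a .$$

In a constant-sum structure, define the *weight* of a state and the *score* of an action by
$$w_\omega=p_\omega(h_\omega-\ell_\omega),\qquad W_a=\sum_{\omega\in\Omega_a}w_\omega .$$
Then $\mu_a=\sum_\omega p_\omega\ell_\omega+W_a$, so the myopic actions are those with the highest score. Dropping the common linear term leaves every $G_n^a$ and $\phi_n^{ab}$ unchanged, and $w$ is updated exactly as $p$ is. For constant-sum structures I therefore work with $w$ and take $W_a$ as the payoff of $a$.

Two cases can be handled together.

- **Symmetric case:** $q\in S$ and $0<\ell<h<1$. Put $J=\mathcal A$ and $W=0$.
- **Leader case:** $K\ge3$ and $q\in C_N\setminus S$, which implies $0<\ell<h<1$. Label the leader $0$, and put $J=\mathcal A\setminus\{0\}$ and $W=W_0$.

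For $j\in J$, the states in $\Omega_j$ have identical success probabilities. Merge them into one state, also labeled $j$, with weight $w_j=W_j$. Say that $j\in J$ is *top* at $w$ if $w_j=\max_{i\in J}w_i$. The key identity is
$$V_r(w)=\max\{W,w_j\}+T_jV_{r-1}(w)\qquad\text{for all $w$ and all top $j$.} \tag{2}$$
It says that the planner's value is the same as if information always came from a top action in $J$, even when the payoff comes from the leader.

**Lemma 2 (Ranking the actions in $J$).** *In either case, let $1\le n\le N$ and suppose that (2) holds for $1\le r<n$. Then $\phi_n^{jb}(w)\ge0$ whenever $j$ is top at $w$ and $b\in J$.*

**Lemma 3 (Advantage of the leader).** *In the leader case, (2) holds for $1\le r\le N$. If $n\le N$ and $j$ is top, then $\phi_n^{0j}\le W-w_j$, with equality when the leader is myopic.*

The intuition is as follows. On the states $\Omega_0\cup\{j\}$, a success of the leader carries the same information as a failure of $j$. The two actions can thus differ in informational value only if a third action comes into play. A third action gains on $j$ when $j$ fails more often than it succeeds. Condition (1) ensures that any such record of length at most $N-1$ helps the leader at least as much as it helps the third action. Over longer records this protection runs out, because each success–failure pair counts against a state with $h_\omega>h$.

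### 3.2 Necessity

The first step rules out hedging.

**Lemma 4 (No compromise actions).** *If $q$ is 2-efficient and $c$ is myopic at a belief $p$, then $c$ is preferred in some state in the support of $p$.*

Hence at most two actions matter near a belief supported on two states. Adding a little weight on a third state gives an algebraic restriction for each pair of actions. These restrictions are compatible only in a constant-sum structure.

**Proposition 1 (Two agents).** *Under Assumptions 1 and 2, a 2-efficient structure is constant-sum. If $K\ge3$, it also has a leader.*

**Theorem 2 (Necessity).** *Under Assumptions 1 and 2, if $N\ge2$ and $q$ is $N$-efficient, then $q\in E_N$.*

**Corollary 1 (Characterization).** *Under Assumptions 1 and 2, for every $N\ge2$, $q$ is $N$-efficient if and only if $q\in E_N$. The structures that are $N$-efficient for all $N$ are those in $S\cup C$ when $K=2$, and those in $S$ when $K\ge3$.*

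**Corollary 2 (The largest efficient crowd).** *Under Assumptions 1 and 2, let $K\ge3$ and $q\in(C\cap L)\setminus S$. Define*
$$\theta=\min_{\omega:\,h_\omega>h}\ \frac{\ln(h_\omega/h)}{\ln\dfrac{h(1-h)}{h_\omega(1-h_\omega)}},$$
*reading the ratio as $0$ when $h_\omega=1$. Then $q$ is $N$-efficient if and only if*
$$N\le 2\lfloor\theta\rfloor+3 .$$
*Every odd integer at least $3$ arises as this bound for some structure with three states and three actions.*

For the two examples in the introduction, $\theta\approx1.15$ and $\theta\approx16.17$, which give 5 and 35 agents.

## 4 AI recommendation platforms

As in Fershtman (2026), the planner can be read as a platform that maximizes its users' total number of successes. Then $N$-efficiency means that a platform with $N$ users never gains by giving one of them a worse recommendation in order to learn.

Within the model, the results have two implications. First, suppose the menu includes a general-purpose option that users choose under uncertainty but that is best in no state. By Lemma 4, a conflict then arises at some belief with only two users.

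Second, consider an auditor who checks for conflicts at every belief, up to a fixed number of users. With two options, checking three users is conclusive however many states there are. With three or more options, Corollary 2 shows that no fixed number is conclusive. To certify alignment for all crowd sizes, the auditor must verify symmetry.

## 5 Concluding remarks and extensions

Under Assumptions 1 and 2, the two sources of efficiency in the two-action model behave differently as the menu grows. Symmetry works for any number of actions and agents. Without symmetry, competing actions work only with a leader and only for a crowd of bounded size.

Necessity remains informative without Assumption 2. Suppose some myopic action is socially optimal at every belief, for each $n\le N$. Delete duplicate actions, and then delete those that are never the only myopic action. By continuity, each remaining action is socially optimal wherever it is myopic. The values are therefore unchanged, and Theorem 2 applies to the reduced menu if it has at least two actions. I do not claim sufficiency for menus with dominated actions, which the planner might use for their information.

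Assumption 1 cannot simply be dropped. Take two efficient structures on disjoint sets of states. Let an action be a pair, one from each menu, whose success probability is that of the component relevant to the true state. By induction, each $Q_n^a$ is the sum of its counterparts in the two structures. The combined structure is thus efficient, and it has tied best actions. Classifying efficient structures with ties is left open.

## A Appendix

Throughout, $x^+=\max\{x,0\}$.

**Proof of Lemma 1.** The operators $T_a$ are linear, commute with each other, and fix linear functions. Substituting $V_n=\mu_b+T_bV_{n-1}+G_n^b$ gives
$$Q^a_{n+1}=\mu_a+\mu_b+T_aT_bV_{n-1}+T_aG_n^b .$$
Subtract the same identity with $a$ and $b$ exchanged. ∎

The next two proofs use the following consequence of (1). In the leader case,
$$\ell_\omega^{\,s}h_\omega^{\,f}\ge\ell^sh^f\qquad\text{for }\omega\in\Omega_0,\quad 0\le s<f,\quad s+f\le N-1. \tag{3}$$
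Indeed, $2s+1\le N-1$ gives $s\le k$. Also $h_\omega\ell_\omega\le h\ell$, because $h_\omega\ge h>1/2$ and $\kappa=1$. The ratio of the two sides of (3) is therefore
$$\Big(\frac{h_\omega}{h}\Big)^{f-s}\Big(\frac{h_\omega\ell_\omega}{h\ell}\Big)^{s}\ \ge\ \frac{h_\omega}{h}\Big(\frac{h_\omega\ell_\omega}{h\ell}\Big)^{k}\ \ge\ 1 .$$

**Proof of Lemma 2.** Let $b\ne j$. By continuity, assume that all weights are positive. Fix every weight except $x=w_b\in(0,w_j]$. At $x=w_j$, exchanging the labels $j$ and $b$ shows that $\phi_n^{jb}=0$. It is enough to show that the continuous function $x\mapsto\phi_n^{jb}$ is piecewise affine with nonpositive slopes.

*Step 1: the slopes.* Fix a priority order on $J$ with $j$ first and $b$ last. The *top rule* uses the top action of highest priority. Run I follows the top rule from the start, and so begins with $j$. Run II uses $b$ in period 1 and follows the top rule afterward.

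By (2), $Q_n^j$ equals $w_j$ plus a sum over all outcome histories of Run I of lengths $1,\dots,n-1$. Each summand is $\max\{W,\max_{i\in J}w_i\}$, evaluated at the weights updated by that history. Likewise, $Q_n^b$ equals $x$ plus the corresponding sum for Run II.

After a given sequence of actions and outcomes, the weight of $b$ is $x$ times the probability of those outcomes in state $b$. No other weight depends on $x$. Hence, apart from finitely many values of $x$, both runs and all the maximizers are locally constant in $x$.

Say that a period among the first $n$ is *counted* if $b$ is used in it, and either it is period 1 or the weight of $b$ at its start exceeds $W$. The slope of $Q_n^j$ is then the expected number of counted periods of Run I in state $b$. The slope of $Q_n^b$ is the same expectation for Run II. I couple the runs so that Run II always has at least as many counted periods.

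*Step 2: the coupling.* For each action in $J$, draw in advance an infinite sequence of outcomes according to state $b$. Both runs read from these sequences, and both are continued indefinitely. After a total of $s$ successes and $f$ failures, divide all weights by $\ell^s(1-\ell)^f$. This affects no comparison.

Call the rescaled weight of an action in $J$ its *index*. An index changes only when its own action is used. It is multiplied by $h/\ell$ after a success and by $(1-h)/(1-\ell)$ after a failure. In the leader case, the rescaled score of the leader is
$$\sum_{\omega\in\Omega_0}w_\omega(\ell_\omega/\ell)^s(h_\omega/h)^f, \tag{4}$$
where the $w_\omega$ are the initial weights.

In both runs, the uses of actions other than $b$ follow one and the same sequence, namely the one generated by the top rule on $J\setminus\{b\}$. Let $o_t$ be the largest index in $J\setminus\{b\}$ after $t$ steps of this sequence. Let $I_i$ be the index of $b$ before its $i$th use. Let $t_i$ and $t_i'$ be the numbers of steps of the sequence that precede the $i$th use of $b$ in Runs I and II, with value $\infty$ if that use never occurs. With $t_0=0$ and $t_1'=0$,
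$$t_i=\min\{t\ge t_{i-1}:o_t<I_i\}\quad(i\ge1),\qquad t_i'=\min\{t\ge t'_{i-1}:o_t<I_i\}\quad(i\ge2).$$
By induction, $t_i'\le t_i$. Also, whenever $t_i$ is finite,
$$o_{t_i}<o_t\qquad\text{for all }t<t_i. \tag{5}$$
This is vacuous for $i=0$ and is inherited if $t_i=t_{i-1}$. Otherwise $o_{t_i}<I_i\le o_t$ for $t_{i-1}\le t<t_i$, and the induction hypothesis covers smaller $t$.

*Step 3: comparing counts.* Suppose the $i$th use of $b$ is counted in Run I, so that $t_i+i\le n$. In Run II that use occurs in period $t_i'+i\le n$, with the same index $I_i$. It is counted there if $i=1$, if $t_i'=t_i$, or if we are in the symmetric case.

In the remaining case there is a leader, and $t_i'<t_i$. Consider the block of steps $t_i'+1,\dots,t_i$, and any action used in it. At its first use in the block, its index equals $o_t$ for some $t<t_i$. At the end of the block, its index is at most $o_{t_i}$. By (5), its index has strictly fallen. Since $\kappa=1$, the two multipliers are $h/\ell$ and $\ell/h$, so this action failed more often than it succeeded within the block.

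The whole block thus has more failures than successes, and its length is at most $N-1$. By (3), including it weakly raises every term of (4). The leader's rescaled score at the $i$th use of $b$ is therefore no larger in Run II than in Run I. So that use is counted in Run II as well. ∎

**Proof of Lemma 3.** Say that $j\in J$ is *$n$-safe* at $w$ if, after any $n-1$ or fewer uses of $j$ (including none) with any outcomes, either $0$ or $j$ is myopic.

First, if the leader is myopic at $w$ and $j$ is top, then $j$ is $n$-safe for every $n\le N$. To see this, let $b\in J\setminus\{j\}$. After $s$ successes and $f$ failures of $j$, the scores of $j$, $b$ and $0$ are
$$w_jh^s\ell^f,\qquad w_b\ell^sh^f,\qquad \sum_{\omega\in\Omega_0}w_\omega\ell_\omega^sh_\omega^f .$$
If $s\ge f$, the first is at least the second. If $s<f$, the third is at least the second, by (3) and $W\ge w_b$.

I now prove by induction on $n\le N$ that, at every $w$ and for every top $j$:

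- (a) $\phi_n^{jb}\ge0$ for all $b\in J$;
- (b) $\phi_n^{0j}\le W-w_j$, with equality if $j$ is $n$-safe.

Both statements are immediate for $n=1$.

*Consequences of (a) and (b) at $n$.* Let $j$ be top. If $w_j\ge W$, then $V_n=Q_n^j$. If $W\ge w_j$, then $j$ is $n$-safe, so $V_n=Q_n^0=Q_n^j+W-w_j$. This gives (2) for $r=n$, and
$$G_n^j=(W-w_j)^+\qquad\text{if $j$ is top.} \tag{6}$$
Furthermore, for every $j\in J$, whether top or not,
$$G_n^0\ge(w_j-W)^+,\qquad\text{with equality if $j$ is $n$-safe.} \tag{7}$$
The inequality follows from $G_n^0\ge0$ and (b) applied to a top action. For the equality, $n$-safety implies that $0$ or $j$ is myopic. If $0$ is myopic, both sides vanish. If $j$ is myopic, then it is top and $V_n=Q_n^j$, so (b) applies with equality.

*Induction step.* Suppose (a) and (b) hold up to $n<N$. Lemma 2 gives (a) at $n+1$. For (b), let $j$ be top at $w$. Each outcome of the leader multiplies all weights in $J$ by a common factor, so $j$ remains top. On the coordinates $\Omega_0\cup\{j\}$, a success of $0$ acts as a failure of $j$, and conversely. By (6),
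$$T_0G_n^j=T_0(W-w_j)^+=T_j(W-w_j)^+ .$$
Lemma 1 and (7) now yield
$$\phi_{n+1}^{0j}\le T_j(W-w_j)^+-T_j(w_j-W)^+=W-w_j .$$
If $j$ is $(n+1)$-safe at $w$, it is $n$-safe after either of its outcomes, and equality holds. This completes the induction, and the lemma follows. ∎

**Proof of Theorem 1.** *The case $N\ge3$.* In the symmetric case, the conclusion of Lemma 2 at $n$ is exactly (2) for $r=n$. Induction then shows that every myopic action is optimal. For fixed $w$, each $Q_n^a(w)$ is continuous in $(h,\ell)$, so this extends to symmetric structures with $\ell=0$ or $h=1$.

If $K=2$ and $q\in C$, then $q^b=1-q^a$ for the two actions $a,b$. Hence $T_a=T_b$ and $\phi_n^{ab}=\mu_a-\mu_b$.

In the leader case, Lemmas 2 and 3 show that a top action $j$ is optimal when $w_j\ge W$, and that the leader is optimal when $W\ge w_j$.

*The case $N=2$.* For each action $c$ put
$$X_c=\sum_{\omega\in\Omega_c}w_\omega h_\omega,\qquad Y_c=\sum_{\omega\in\Omega_c}w_\omega\ell_\omega,\qquad Z_c=W_c-Y_c .$$
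Then $X_c+Y_c=\kappa W_c$ and $Y_c\le\kappa W_c/2\le X_c$. The score of $c$ becomes $X_c$ after its own success and $W_c-X_c$ after its own failure. It becomes $Y_c$ after another action's success and $Z_c$ after another action's failure.

Let $a$ be myopic and $b\ne a$. By Lemma 1, it suffices to show for each outcome that $G_1^a$ after that outcome of $b$ is at most $G_1^b$ after that outcome of $a$.

After a success of $b$, we have $G_1^a=\max\{X_b,\max_{c\ne b}Y_c\}-Y_a$. Both $X_b+Y_b$ and $Y_c+Y_b$ are at most $\kappa W_a=X_a+Y_a$. So this loss is at most $X_a-Y_b$, which is at most $G_1^b$ after a success of $a$.

After a failure of $b$, its score satisfies $W_b-X_b\le(1-\kappa/2)W_a\le Z_a$. So $G_1^a=0$ unless $Z_c>Z_a$ for some third action $c$. In that event $K\ge3$ and $q\in L$. Since $\ell_\omega\le\ell$ for all $\omega$, every non-leader $j$ satisfies
$$Z_j=(1-\ell)W_j\le(1-\ell)W_a\le Z_a .$$
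Thus $c$ is the leader, $b$ is not, and $G_1^a=Z_c-Z_a\le Z_c-Z_b$. The last quantity is at most $G_1^b$ after a failure of $a$. ∎

**Proof of Lemma 4.** Let $D$ be the set of probability vectors supported within the support of $p$ at which $c$ is myopic. It is a nonempty polytope. Let $\bar p$ be an extreme point of the set of maximizers of $\mu_c$ on $D$. Write $m=\mu_c(\bar p)$ and $\langle u\rangle=\sum_\omega\bar p_\omega u_\omega$.

If $m=1$, then $c$ succeeds surely on the support of $\bar p$. If $m=0$, every action fails surely there. In either case $c$ has the highest success probability in those states, and we are done. So let $0<m<1$.

Choose $b$ myopic at $q^c\bar p$ and $b'$ myopic at $(1-q^c)\bar p$, and put $d=q^b-q^{b'}$. Then
$$X:=\langle q^cd\rangle\ge0,\qquad Y:=\langle(1-q^c)d\rangle\le0 .$$
Any action $a$ can be followed by $b$ after a success and by $b'$ after a failure. Hence
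$$Q_2^a(\bar p)\ge\langle q^a(1+d)\rangle+\mu_{b'}(\bar p),$$
with equality for $a=c$. Efficiency gives $Q_2^c(\bar p)\ge Q_2^a(\bar p)$, so $c$ is myopic at the nonnegative vector $(1+d)\bar p$. By the maximality of $m$,
$$m+X\le m(1+X+Y).$$
This says $(1-m)X\le mY$, which forces $X=0$. Therefore $T_cV_1(\bar p)=X+\mu_{b'}(\bar p)\le m$.

Let $a$ be any myopic action at $\bar p$. From $Q_2^a(\bar p)\le Q_2^c(\bar p)$ we get $T_aV_1(\bar p)\le m$ too. Starting from $a$ or $c$, the planner can repeat the action after a success and switch to the other after a failure. Thus
$$m\ge T_aV_1(\bar p)\ge m+\langle q^a(q^a-q^c)\rangle,\qquad m\ge T_cV_1(\bar p)\ge m+\langle q^c(q^c-q^a)\rangle .$$
Adding these gives $\langle(q^a-q^c)^2\rangle\le0$. So every action that is myopic at $\bar p$ coincides with $c$ on the support of $\bar p$.

It follows that $D$ contains all probability vectors near $\bar p$ with the same support. If that support had two or more states, $\bar p$ would be the midpoint of two distinct points of $D$. Both would be maximizers by linearity, contradicting extremality. Hence $\bar p$ is a point mass, and $c$ is preferred in that state. ∎

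**Proof of Proposition 1.** By Lemma 4 and Assumption 2, every $\Omega_a$ is nonempty.

*Step 1: two states.* Let $a\ne b$, $\omega\in\Omega_a$, $\omega'\in\Omega_b$ and $\Delta=q^a-q^b$. Then $\Delta_\omega>0>\Delta_{\omega'}$. By Lemma 4, only $a$ and $b$ can be myopic at a nonzero vector supported on $\{\omega,\omega'\}$.

Take $p_\omega=1/\Delta_\omega$ and $p_{\omega'}=-1/\Delta_{\omega'}$, with other coordinates zero. For $c\in\{a,b\}$ put $\delta_c=q^c_\omega-q^c_{\omega'}$. The difference $\mu_a-\mu_b$ equals $0$ at $p$, equals $\delta_c$ after a success of $c$, and equals $-\delta_c$ after a failure of $c$. At all these vectors $V_1=\frac12(\mu_a+\mu_b+|\mu_a-\mu_b|)$, so
$$T_cV_1(p)=V_1(p)+|\delta_c| .$$
Efficiency gives $|\delta_a|=|\delta_b|$. Since $\delta_a-\delta_b=\Delta_\omega-\Delta_{\omega'}>0$, we obtain $\delta_a=-\delta_b>0$. Thus $q^a+q^b$ takes the same value at $\omega$ and $\omega'$. As these states were arbitrary, it takes a single value $\kappa_{ab}$ on $\Omega_a\cup\Omega_b$.

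*Step 2: a third state.* Let $\tau\notin\Omega_a\cup\Omega_b$. Form $p'$ from $p$ by adding $\varepsilon>0$ at $\tau$ and subtracting $\varepsilon\Delta_\tau/\Delta_\omega$ at $\omega$. Then $\sum_\nu p'_\nu\Delta_\nu=0$.

For small $\varepsilon$, the strict comparisons from Step 1 persist. Both $a$ and $b$ are myopic at $p'$. Each is myopic after its own success and after the other's failure. Lemma 1 gives
$$0=\phi_2^{ab}(p')=\sum_\nu p'_\nu\Delta_\nu(q^a_\nu+q^b_\nu)=\sum_\nu p'_\nu\Delta_\nu(q^a_\nu+q^b_\nu-\kappa_{ab})=\varepsilon\Delta_\tau(q^a_\tau+q^b_\tau-\kappa_{ab}).$$
Together with Step 1, this shows that in every state $\tau$,
$$q^a_\tau=q^b_\tau\qquad\text{or}\qquad q^a_\tau+q^b_\tau=\kappa_{ab}. \tag{8}$$

*Step 3: a common sum.* Suppose $\kappa_{ab}\ne\kappa_{ac}$ for distinct actions $a,b,c$, and take $\tau\in\Omega_a$. Then $q^b_\tau=\kappa_{ab}-h_\tau$ differs from $q^c_\tau=\kappa_{ac}-h_\tau$. By (8) and Assumption 1,
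$$\kappa_{bc}=q^b_\tau+q^c_\tau<\min\{\kappa_{ab},\kappa_{ac}\}.$$
In particular $\kappa_{ab}\ne\kappa_{bc}$. The same argument with $a$ and $b$ exchanged gives $\kappa_{ac}<\kappa_{bc}$, a contradiction. So all the $\kappa_{ab}$ are equal, and $q$ is constant-sum.

*Step 4: a leader.* Let $K\ge3$. Take states $1,2,3$ with distinct preferred actions $1,2,3$, labeled so that $h_1\ge h_2\ge h_3$. Put weight one on each of them and zero elsewhere. All three actions are myopic. Since $\ell_j<\kappa/2<h_i$ for all $i,j\in\{1,2,3\}$,
$$T_iV_1=h_i+1-\kappa+\max_{j\ne i}h_j .$$
Equating the cases $i=1$ and $i=3$ gives $h_2=h_3$. So among three states with distinct preferred actions, the two smallest values of $h_\omega$ coincide.

Suppose $\omega\in\Omega_a$ and $\omega'\in\Omega_b$, with $a\ne b$ and $h_\omega,h_{\omega'}>h$. Let $\omega_0$ attain the minimum $h$. There is a state $\tau\notin\Omega_a\cup\Omega_b$ with $h_\tau=h$. Indeed, if $\omega_0\notin\Omega_a\cup\Omega_b$, take $\tau=\omega_0$. If instead, say, $\omega_0\in\Omega_a$, then any $\tau\notin\Omega_a\cup\Omega_b$ works, by the property just proved for $(\omega_0,\omega',\tau)$. But now the triple $(\omega,\omega',\tau)$ violates that property. Hence $q\in L$. ∎

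**Proof of Theorem 2.** Proposition 1 settles $N=2$. Let $N\ge3$. Then $q$ is constant-sum, and it has a leader if $K\ge3$.

*Step 1: $q\in S\cup C$.* Take states $1,2$ with distinct preferred actions $1,2$, and consider weights $(w_1,w_2)$ supported on them. Put
$$d=h_1-\ell_2=h_2-\ell_1>0,\qquad \eta=h_1-h_2 .$$
At $(1,1)$ both actions are myopic, and after a failure of either one the other is myopic. By efficiency and Lemma 1,
$$0=\phi_3^{12}(1,1)=G_2^2(h_1,\ell_2)-G_2^1(\ell_1,h_2).$$
Action 1 is myopic at $(h_1,\ell_2)$, so $G_2^2=\phi_2^{12}$ there. Apply Lemma 1 again, with $G_1^2=(w_1-w_2)^+$ and $G_1^1=(w_2-w_1)^+$:
$$\begin{aligned}
G_2^2(h_1,\ell_2)&=(h_1^2-\ell_2^2)+\big(h_1(1-h_1)-\ell_2(1-\ell_2)\big)^+-(h_2\ell_2-h_1\ell_1)^+\\
&=d(\kappa+\eta)+d(1-\kappa-\eta)^+-d\eta^+\\
&=d\big(\max\{\kappa+\eta,1\}-\eta^+\big).
\end{aligned}$$
The expression for $G_2^1(\ell_1,h_2)$ is the same with $-\eta$ in place of $\eta$.

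If $\eta\neq0$, label the states so that $\eta>0$. Equality of the two expressions then reads
$$\max\{\kappa,1-\eta\}=\max\{\kappa-\eta,1\}.$$
The left side is strictly larger if $\kappa>1$, and strictly smaller if $\kappa<1$. So either $\kappa=1$, or any two states with different preferred actions have the same $h_\omega$. Since $K\ge2$, the second alternative means $q\in S$. This finishes the case $K=2$.

*Step 2: a recursive lower bound on the leader's loss.* Let $K\ge3$ and $q\notin S$, so that $q\in C\cap L$. It remains to prove (1), which is trivial for states with $h_\omega=h$. Let state 1 have $h_1>h$, and label its preferred action, the leader, by 1. Take two other actions $2,3$ and states $2,3$ in which they are preferred. Then $h_2=h_3=h$ and $0<\ell<h$. Consider weights $(w_1,w_2,w_3)$ supported on these three states, and for $j\in\{2,3\}$ define
$$R_n^j=G_n^1-(w_j-w_1)^+ .$$
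I claim that for $n\le N$ and $j\in\{2,3\}$,
$$\phi_n^{1j}\le w_1-w_j\qquad\text{whenever }w_j=\max\{w_2,w_3\}. \tag{9}$$
This holds with equality for $n=1$. Suppose it holds for some $n<N$. Then $G_n^1\ge(\max\{w_2,w_3\}-w_1)^+$, so $R_n^2$ and $R_n^3$ are nonnegative everywhere.

On the region $w_j=\max\{w_2,w_3\}$, action 1 or action $j$ is myopic. Efficiency therefore gives $G_n^j=(\phi_n^{1j})^+\le(w_1-w_j)^+$ there. Both outcomes of action 1 preserve this region, and $T_1=T_j$ on functions of $(w_1,w_j)$. By Lemma 1, on this region,
$$\phi_{n+1}^{1j}\le T_j(w_1-w_j)^+-T_j(w_j-w_1)^+-T_jR_n^j=w_1-w_j-T_jR_n^j .$$
This proves (9) at $n+1$. Since $G_{n+1}^1\ge-\phi_{n+1}^{12}$, it also shows that for $n<N$,
$$R_{n+1}^2\ge T_2R_n^2\qquad\text{whenever }w_2\ge\max\{w_1,w_3\}. \tag{10}$$
As $R_n^2\ge0$, the right side of (10) is at least the value of $R_n^2$ after either single outcome of action 2.

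*Step 3: an alternating history.* Let $k=\lfloor N/2\rfloor-1$ and start from $(1,1,1)$. Let action 2 yield a success followed by a failure, $k$ times over, and then one more failure. The weights before each of these $2k+1$ outcomes have one of the forms
$$\big((h_1\ell_1)^i,\ (h\ell)^i,\ (h\ell)^i\big),\qquad\big(\ell_1(h_1\ell_1)^i,\ h(h\ell)^i,\ \ell(h\ell)^i\big).$$
In each, the second coordinate is maximal, because $h_1\ell_1<h\ell$ and $\ell_1<\ell<h$. The final weights are
$$w^*=\big(h_1^{k+1}\ell_1^k,\ \ h^k\ell^{k+1},\ \ h^{k+1}\ell^k\big).$$
Action 1 is myopic at $(1,1,1)$, and $2k+2\le N$. Applying (10) along the history gives
$$0=G^1_{2k+2}(1,1,1)=R^2_{2k+2}(1,1,1)\ \ge\ R_1^2(w^*)=\big(w_3^*-\max\{w_1^*,w_2^*\}\big)^+ .$$
Since $w_3^*>w_2^*$, it follows that $w_1^*\ge w_3^*$. This is (1). ∎

**Proof of Corollaries 1 and 2.** The first assertion of Corollary 1 combines Theorems 1 and 2.

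Let $K\ge3$ and $q\in(C\cap L)\setminus S$. Such a structure is 2-efficient, and $\theta$ is finite and nonnegative. Taking logarithms shows that (1) is equivalent to $k\le\theta$. This includes the case $h_\omega=1$, in which (1) holds only for $k=0$. The inequality $\lfloor N/2\rfloor-1\le\theta$ is in turn equivalent to $N\le2\lfloor\theta\rfloor+3$. This proves the bound in Corollary 2. Because the bound is finite, the second assertion of Corollary 1 follows too.

Finally, take three states and three actions with $\kappa=1$ and $1/2<h=h_2=h_3<h_1\le1$. On this connected parameter set, $\theta$ is continuous and vanishes at $h_1=1$. As $h_1\downarrow h$, it tends to $(1-h)/(2h-1)$, which is unbounded as $h\downarrow1/2$. Hence $\theta$ takes every value in $[0,\infty)$. ∎
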